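# Straight-line complexity on minor-closed classes is quasi-polynomial or exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Allamigeon, Dadush, Loho, Natura, and Végh gave an interior point method whose iteration count is governed by the *straight-line complexity* (SLC) of the linear program. They bounded the SLC by the lengths of shadow vertex simplex paths, and hence by an exponential in the number $n$ of variables. We study how far this bound can be improved for sparse programs. We consider primal and dual strictly feasible programs in standard form, with arbitrary real data, whose row intersection graph belongs to a fixed minor-closed class.

If the class excludes a ladder, then the SLC with approximation factor $n$ is at most quasi-polynomial. Otherwise, its worst case is exponential for every approximation factor. The shadow vertex bound is already exponential when the class contains all paths.

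We also construct programs showing that the quasi-polynomial bound is nearly best possible. On graphs of 2-treedepth at most $h$, for fixed $h\ge3$, the worst-case SLC lies between $2^{\Omega(\log^{h-2}n)}$ and $2^{O(\log^h n)}$.

## 1 Introduction

This paper asks which sparsity patterns force the central path of a linear program to be simple, whatever the numerical data. We work with the pair
$$
\min\{\langle c,x\rangle : Ax=b,\ x\ge0\},\qquad
\max\{\langle b,y\rangle : A^\top y+s=c,\ s\ge0\},\tag{LP}
$$
where $A\in\mathbb R^{m\times n}$. An *instance* is a triple $(A,b,c)$ such that $A$ has rank $m$ and both programs are strictly feasible. The optimum value is denoted by $v^\star$.

**Straight-line complexity.** Allamigeon, Dadush, Loho, Natura, and Végh [ADL+25] introduced the *max central path*. For $g\ge0$, its coordinates are
$$
\begin{aligned}
x_i^{\mathfrak m}(g)&=\max\{x_i: x\text{ feasible},\ \langle c,x\rangle\le v^\star+g\},\\
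s_i^{\mathfrak m}(g)&=\max\{s_i: (y,s)\text{ feasible},\ \langle b,y\rangle\ge v^\star-g\}.
\end{aligned}
$$
For $\psi:\mathbb R_+\to\mathbb R_+$ and $\eta\in(0,1]$, let $\operatorname{SLC}_\eta(\psi)$ be the least number of pieces of a continuous piecewise linear function $\varphi$ with $\eta\psi\le\varphi\le\psi$. Our $\eta$ is $1-\theta$ in their notation. We put
$$
\operatorname{SLC}_\eta(A,b,c)=\max_{i\in[n]}\operatorname{SLC}_\eta(s_i^{\mathfrak m}).
$$

Given a well-centered starting point, their subspace layered least squares (SLLS) method solves (LP) exactly in $O(n^{1.5}\log(2n/\eta))\cdot\operatorname{SLC}_\eta(A,b,c)$ iterations. Conversely, the SLC bounds from below the number of straight steps needed to follow the central path of a self-concordant barrier.

Their general bound on the SLC uses $\eta=1$. The exact pieces of the max central path correspond to vertices of shadow vertex simplex paths, so there are at most $2^n$ of them. We call $\operatorname{SLC}_1(A,b,c)$ the *shadow vertex bound*.

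**Sparsity.** The *row intersection graph* $G_A$ has vertex set $[m]$. Two rows are adjacent if some column is nonzero in both. This is the sparsity pattern of the matrices $ADA^\top$, with $D$ diagonal, that an interior point method factorizes. In the dual program, its vertices are the variables $y_v$, and the variables of each inequality form a clique.

For a class $\mathcal G$ of graphs, let $\operatorname{SLC}_\eta(\mathcal G,n)$ be the maximum of $\operatorname{SLC}_\eta(A,b,c)$ over instances with at most $n$ columns and $G_A\in\mathcal G$.

### 1.1 Contributions

**A classification of minor-closed classes.** The *$k$-ladder* is the $2\times k$ grid. Paths are the obstruction to a good shadow vertex bound, and ladders are the obstruction to small straight-line complexity.

**Theorem 1.1.** *Let $\mathcal G$ be a minor-closed class of graphs.*

1. *If $\mathcal G$ excludes some path, then $\operatorname{SLC}_1(\mathcal G,n)\le n^{O(1)}$.*
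2. *If $\mathcal G$ contains all paths and excludes some ladder, then*
$$\operatorname{SLC}_1(\mathcal G,n)\ge2^{\Omega(n)}\qquad\text{and}\qquad \operatorname{SLC}_{1/n}(\mathcal G,n)\le2^{(\log n)^{O(1)}}.$$
3. *If $\mathcal G$ contains all ladders, then $\operatorname{SLC}_\eta(\mathcal G,n)\ge2^{n/4-4}$ for all $\eta\in(0,1]$ and $n\ge11$.*

*The constants in the upper bounds depend on $\mathcal G$.*

Thus the second case consists of exactly those minor-closed classes on which the worst-case shadow vertex bound is exponential while the worst-case SLC is subexponential. The upper bound in that case is the new part of the theorem. The other parts adapt known arguments.

**The quasi-polynomial range.** A class excludes a ladder as a minor if and only if it has bounded *2-treedepth* $\operatorname{td}_2$ [HJM+22]. This parameter is the number of rounds needed to delete a graph if, in each round, we split it into blocks and remove one vertex from each. Our main construction shows that each additional round can cost a factor $\log n$ in the exponent.

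**Theorem 1.2.** *For all integers $h\ge3$ and $D\ge1$, and every $\eta\in(0,1]$, there is an instance with*
$$
\operatorname{td}_2(G_A)\le h,\qquad n\le36\cdot2^{(h-2)D},\qquad \operatorname{SLC}_\eta(A,b,c)\ge2^{D^{h-2}-1}.
$$

For fixed $h$, this is a lower bound of $2^{\Omega(\log^{h-2}n)}$. The next theorem matches the power of the logarithm up to an additive two.

**Theorem 1.3.** *Fix $h\ge1$. Every instance with $\operatorname{td}_2(G_A)\le h$ and $n\ge2$ satisfies*
$$
\operatorname{SLC}_{1/n}(A,b,c)\le2^{O(\log^hn)}.
$$
*Consequently, from a starting point in the $\ell_2$-neighborhood $\mathcal N^2(1/6)$ of the central path, the SLLS method solves it in $2^{O(\log^hn)}$ iterations.*

The method is unchanged and does not need a decomposition of the graph. By Theorem 1.2, no single power of the logarithm works for all classes in the second case of Theorem 1.1.

The lower bound instances in Theorem 1.2 and in part 3 of Theorem 1.1 depend on $\eta$ and contain very large numbers. Large numbers are unavoidable, because path following is weakly polynomial. We do not determine which classes in the second case have polynomial SLC. Forests do, by the results on two-variable inequalities [DKN+24, DKN+26], and graphs of 2-treedepth at most four do not.

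### 1.2 Techniques

**Composing counters.** For the lower bound, we build pairs of concave functions whose difference rises from about zero to about one on each of $M$ widely separated scales. We call such a pair a *counter*. Feeding the difference of one counter into another multiplies the numbers of scales.

This operation roughly doubles the size of the inner system, so we can afford $\Theta(\log n)$ repetitions. All the repetitions together add only one to the 2-treedepth. The resulting counter then serves as the building block of the next round. Finally, we couple two copies that run through their scales in opposite directions, which makes the scales visible in the max central path.

**Removing the objective.** The inequality bounding the gap is dense, and it produces exponential shadows even when $G_A$ is a path. For the upper bound, we replace it by separate bounds on the slacks. This loses a factor $n$ and preserves the graph. It remains to bound the size of a coordinate projection of a sparse system.

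Blocks meet in single variables. Hence, once the coordinates to be retained are fixed, a chain of blocks is a composition of polygons. The number of vertices of such a composition grows only additively. We eliminate the blocks in $O(\log n)$ rounds and count the possible outcomes of each round as the retained coordinates vary.

### 1.3 Related Work

Exponential straight-line complexity was first exhibited by Allamigeon, Benchimol, Gaubert, and Joswig [ABGJ18], and extended to self-concordant barriers in [AGV22]. Kaul and Végh [KV26] proved it for Markov decision processes. They also gave a direct analysis of the example of [ABGJ18] as an approximation of the square root. Our ladder instance is that example with half of its variables eliminated, and its analysis follows theirs. Our path instance is a form of the Klee–Minty construction, whose exponential shadows were established in [GHOT13].

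On the positive side, Dadush, Koh, Natura, Olver, and Végh [DKN+24, DKN+26] obtained polynomial SLC bounds and a strongly polynomial algorithm for programs with two variables per inequality. Their result allows any graph but restricts the size of the inequalities. Theorem 1.3 allows inequalities on arbitrary cliques but restricts the graph. Faster methods governed by the SLC appear in [DMNV26]. Dong, Lee, and Ye [DLY21] use the treewidth of $G_A$ to obtain fast weakly polynomial algorithms. Treewidth does not control the SLC, since ladders have treewidth two.

We rely on the structure theorem of Huynh, Joret, Micek, Seweryn, and Wollan [HJM+22]. Eliminating variables in logarithmically many rounds, with pruning after each round, goes back to Nelson [Nel78]. The way we count parameter regions is modeled on Gusfield [Gus80] and Mulmuley [Mul99]. The counters combine two familiar ideas: composition multiplies oscillations [Tel16], and differences of convex functions are closed under composition [Har59].

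### 1.4 Organization of the Paper

Section 2 collects the tools. Section 3 constructs counters and proves Theorem 1.2. Section 4 bounds projections of sparse systems and proves Theorem 1.3. Section 5 treats paths and ladders and completes the proof of Theorem 1.1.

## 2 Preliminaries

Logarithms are to base two. A polygon is a bounded polyhedron in the plane, possibly empty or of lower dimension.

### 2.1 Graphs and Parametric Systems

A *block* is a maximal connected subgraph without a cutvertex. Following [HJM+22], $\operatorname{td}_2(G)$ is the least number of colors in a vertex coloring such that, in every nonempty connected subgraph without a cutvertex, some color occurs exactly once. It is at most one precisely for edgeless graphs, and at most two for forests. We use three properties.

- **(T1)** $\operatorname{td}_2$ is monotone under subgraphs, and $\operatorname{td}_2(G)$ is the maximum over the blocks of $G$.
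- **(T2)** $\operatorname{td}_2(G)\le\operatorname{td}_2(G-v)+1$ for every vertex $v$.
- **(T3)** Every block $B$ has a vertex $v$ with $\operatorname{td}_2(B-v)\le\operatorname{td}_2(B)-1$.

For the first two, see [HJM+22, Lemmas 7 and 8]. For the third, delete a vertex whose color is unique in an optimal coloring of $B$.

**Theorem 2.1** ([HJM+22, Theorem 1]). *A class of graphs has bounded 2-treedepth if and only if, for some $k$, none of its members has the $k$-ladder as a minor.*

A *parametric system* is a finite list of inequalities $\langle a,y\rangle\le\ell(z)$, where $y\in\mathbb R^V$ are the *variables*, $z\in\mathbb R^K$ are the *parameters*, and each $\ell$ is affine. Its *size* is the number of inequalities. Its *graph* has vertex set $V$ and joins two variables if they occur in a common inequality. Parameters are not vertices. The *depth* of the system is the 2-treedepth of its graph.

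### 2.2 The Max Central Path

**Proposition 2.2** ([ADL+25]). *The following hold for every instance.*

1. *The functions $x_i^{\mathfrak m}$ and $s_i^{\mathfrak m}$ are finite, nonnegative, nondecreasing, concave, and piecewise linear (Lemma 1.5 and Proposition 4.1).*
2. *From a point of $\mathcal N^2(1/6)$, the SLLS method finds an optimal pair in $O\big(\sqrt n\log(2n/\eta)\sum_i\operatorname{SLC}_\eta(s_i^{\mathfrak m})\big)$ iterations, for every $\eta\in(0,1]$ (Theorem 1.4).*
3. *$\operatorname{SLC}_{\eta/4}(s_i^{\mathfrak m})\le2\operatorname{SLC}_\eta(x_i^{\mathfrak m})$ (Lemma 4.5).*

By part 3, lower bounds that hold for every $\eta$ transfer to the primal side. By [ADL+25, Proposition 10.1], the central path of a self-concordant barrier with complexity value $\vartheta$ is within a factor $4\vartheta+2$ of the max central path. Hence a trajectory in its wide neighborhood with parameter $\theta$ gives an approximation with $\eta=(1-\theta)/(4\vartheta+2)$ on the range of gaps that it traverses.

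The shadow vertex bound does not depend materially on the side either.

**Lemma 2.3.** *The numbers of pieces of $x_i^{\mathfrak m}$ and $s_i^{\mathfrak m}$ differ by at most one.*

*Proof.* For $\lambda\ge0$, duality gives
$$
\Gamma(\lambda):=\min\{\langle c,x\rangle-v^\star: Ax=b,\ x\ge\lambda e^i\}=\sup_{g\ge0}\big(\lambda s_i^{\mathfrak m}(g)-g\big).
$$
Where it is finite, $\Gamma$ has one piece for each left endpoint of a piece of $s_i^{\mathfrak m}$. Moreover, $x_i^{\mathfrak m}(g)=\max\{\lambda:\Gamma(\lambda)\le g\}$. This inversion can only remove an initial constant piece and add a final one. ∎

The next lemma turns well-separated values into an instance of large SLC.

**Lemma 2.4.** *Consider a system of $N$ inequalities in $m$ variables, without parameters and with graph $G$. Let $\omega$ be a linear function whose minimum over the solutions is zero. Fix one inequality, and let $\psi(g)$ be the supremum of its slack over the solutions with $\omega\le g$. Suppose that $\psi$ is finite at $0<g_1<\dots<g_M$ and that, for all $k<M$,*
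$$
\psi(g_k)<\frac\eta2\,\psi(g_{k+1}),\qquad \frac{\psi(g_{k+1})}{g_{k+1}}<\frac\eta2\,\frac{\psi(g_k)}{g_k}.\tag{1}
$$
*Then there is an instance with $n=N+2m$, $G_A=G$, and $\operatorname{SLC}_\eta(A,b,c)\ge M/2$.*

*Proof.* Add the bounds $|y_v|\le R$, with $R$ large enough to retain a minimizer of $\omega$ and a maximizer for each $\psi(g_k)$. Increase all right-hand sides by $\delta>0$. Take the result as the dual program, with objective $-\omega$.

The dual is strictly feasible. The matrix $A$ contains all columns $\pm e^v$, so it has full row rank and the primal is strictly feasible. The graph is unchanged.

The value of a bounded linear program is continuous on the set of feasible right-hand sides. Hence, for small $\delta$, the max central path coordinate of the chosen slack still satisfies (1). We now write $\psi$ for this coordinate.

Let $\eta\psi\le\varphi\le\psi$. If $\varphi$ were affine on $[g_{k-1},g_{k+1}]$, then
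$$
\varphi(g_k)\le\psi(g_{k-1})+\frac{g_k}{g_{k+1}}\psi(g_{k+1})<\eta\psi(g_k),
$$
a contradiction. Thus each piece of $\varphi$ covers at most two of the points $g_k$. ∎

## 3 The Lower Bound for Bounded 2-Treedepth

In this section, we prove Theorem 1.2. We first construct counters with many scales and then turn a counter into a linear program.

### 3.1 Counters

A *representation* of $f:\mathbb R\to\mathbb R$ is a system with one parameter $\xi$ and a designated *output* variable, such that:

- $\xi$ occurs only in inequalities of the form $y_v\le\alpha\xi+\beta$ with $\alpha\ge0$;
- for every $\xi\in\mathbb R$, the maximum of the output is $f(\xi)$.

A function with a representation is nondecreasing, concave, and piecewise linear. In particular, it is Lipschitz.

**Definition 3.1.** Let $\varepsilon\in(0,1)$. A pair $(f,\tilde f)$ of functions with representations is an *$(M,\varepsilon)$-counter* if there are *lengths* $L_1,\dots,L_M>0$ and *heights* $H_1,\dots,H_M\in\mathbb R$ such that:

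1. $L_k\le\varepsilon L_{k+1}$ for all $k<M$;
2. $H_k+H_{M+1-k}$ does not depend on $k$;
3. for all $k\in[M]$ and $\lambda\in[\varepsilon,1]$,
$$|f(\lambda L_k)-H_k-\lambda|\le\varepsilon,\qquad|\tilde f(\lambda L_k)-H_k|\le\varepsilon.$$

The size and depth of a counter are the maxima over its two representations. Rescaling the parameter changes neither, so we may normalize $L_M=1$.

**Proposition 3.2.** *For all integers $r\ge0$ and $D\ge1$, and every $\varepsilon\in(0,1)$, there is a $(2^{D^{r+1}},\varepsilon)$-counter of depth at most $r+2$ and size at most $2^{(r+1)D+2}-2$. Each of its representations has at most as many variables as inequalities.*

The size does not depend on $\varepsilon$, which will be essential. The proof uses three lemmas.

**Lemma 3.3.** *For all $M$ and $\varepsilon$, there is an $(M,\varepsilon)$-counter of size $M+1$ whose representations have one variable each.*

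*Proof.* Put $t=2/\varepsilon$ and
$$
f(\xi)=\sum_{i=1}^M\min\{\xi/t^{2i},1\},\qquad \tilde f(\xi)=\sum_{i=1}^M\min\{\xi/t^{2i+1},1\}.
$$
Each function is a minimum of $M+1$ nondecreasing affine functions, which gives its representation.

Take $L_k=t^{2k}$ and $H_k=k-1$. At $\xi=\lambda L_k$ with $\lambda\in[\varepsilon,1]$, the terms with $i<k$ equal one in both sums. The $k$th term of $f$ equals $\lambda$. In each sum, the remaining terms are nonnegative and add up to at most $2/t=\varepsilon$. ∎

**Lemma 3.4.** *Let $(F,\tilde F)$ be an $(M',\varepsilon/2)$-counter with lengths $L'_j\le1$, and let $P\ge1$ be a Lipschitz constant of both functions. Let $(f,\tilde f)$ be an $(M,\delta)$-counter, where*
$$\delta=\min\{\varepsilon L'_1,\ \varepsilon/(6P)\}.$$
*Then the functions*
$$
f^+=F(f-\tilde f)+P\tilde f,\qquad \tilde f^+=\tilde F(f-\tilde f)+P\tilde f\tag{2}
$$
*satisfy the three conditions for an $(MM',\varepsilon)$-counter.*

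*Proof.* Order the pairs $(k,j)\in[M]\times[M']$ lexicographically. Give $(k,j)$ the length $L_kL'_j$ and the height $PH_k+H'_j$.

The first condition is clear when $j$ increases by one. When $k$ increases, it follows from
$$L_kL'_{M'}\le L_k\le\delta L_{k+1}\le\varepsilon L_{k+1}L'_1.$$
Reversing the order sends $(k,j)$ to $(M+1-k,M'+1-j)$, which gives the second condition.

For the third, let $\xi=\lambda L_kL'_j$ with $\lambda\in[\varepsilon,1]$. Since $\lambda L'_j\in[\delta,1]$, we have
$$
|f(\xi)-\tilde f(\xi)-\lambda L'_j|\le2\delta,\qquad|\tilde f(\xi)-H_k|\le\delta.
$$
Hence $f^+(\xi)$ is within $3P\delta\le\varepsilon/2$ of $F(\lambda L'_j)+PH_k$. The latter is within $\varepsilon/2$ of $PH_k+H'_j+\lambda$. In the same way, $\tilde f^+(\xi)$ is within $\varepsilon$ of $PH_k+H'_j$. ∎

We call $(f,\tilde f)$ the *inner* counter and $(F,\tilde F)$ the *outer* counter. Composition doubles the size of the inner counter, but adds nothing to its depth.

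**Lemma 3.5.** *Suppose that the inner counter has size $S$ and depth $d$, and the outer counter has size $S'$ and depth $d'$. Then the functions in (2) have representations of size at most $2S+S'+2$ and depth at most $\max\{d,d'+1,4\}$. If the outer representations have one variable each, the depth is at most $\max\{d,3\}$.*

*Proof.* We treat $f^+$, as $\tilde f^+$ is handled identically. Take representations of $f$, $\tilde f$, and $F$ on disjoint sets of variables, with outputs $w_1$, $w_2$, and $w_3$. In the representation of $F$, replace the parameter by a new variable $p$. Add a new output $w$ and the inequalities
$$
p\le w_1-w_2,\qquad w\le w_3+Pw_2.
$$
The function $F(w_1-w_2)+Pw_2$ is nondecreasing in both arguments. Therefore every solution satisfies
$$w\le F(p)+Pw_2\le F(w_1-w_2)+Pw_2\le f^+(\xi),$$
and equality can be attained throughout. This proves the claim about the size.

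Let $J$ be the subgraph on the variables of $F$ together with $p,w_1,w_2,w$. The graphs of $f$ and $\tilde f$ meet $J$ only in $w_1$ and $w_2$, respectively. By (T1), the depth is at most $\max\{d,\operatorname{td}_2(J)\}$.

The graph $J-p$ consists of the graph of $F$, the triangle $w_3w_2w$, and the edge $w_2w_1$, glued at cutvertices. By (T1) and (T2), $\operatorname{td}_2(J)\le1+\max\{d',3\}$. If $w_3$ is the only variable of $F$, then $J-w_2$ is contained in the path $w_1,p,w_3,w$, so $\operatorname{td}_2(J)\le3$. ∎

*Proof of Proposition 3.2.* For $r=0$, apply Lemma 3.3 with $M=2^D$. Let $r\ge1$, and put $M=2^{D^r}$ and $S=2^{rD+2}-2$. By induction, we have counters with $M$ scales and size at most $S$, of any desired accuracy. They have depth at most $r+1$, and for $r=1$ their representations have one variable. Call them *basic*.

We claim that, for all $j\ge1$ and $\varepsilon$, there is an $(M^j,\varepsilon)$-counter of depth at most $r+2$ and size at most $(2^j-1)(S+2)-2$. For $j=1$, take a basic counter.

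To pass from $j$ to $j+1$, first choose a normalized basic counter of accuracy $\varepsilon/2$ as the outer counter. This determines $\delta$ in Lemma 3.4. Then choose an $(M^j,\delta)$-counter as the inner counter. By Lemma 3.5, the composition has depth at most $r+2$ and size at most
$$2\big((2^j-1)(S+2)-2\big)+S+2\le(2^{j+1}-1)(S+2)-2.$$

Taking $j=D$ gives the stated counter. The bound on the number of variables holds because each composition adds two variables and two inequalities. ∎

### 3.2 From a Counter to a Linear Program

*Proof of Theorem 1.2.* Put $r=h-3$, $M=2^{D^{h-2}}$, and $N=2^{(h-2)D+2}-2$. Fix $0<\varepsilon<\eta/(8N)$, and take the $(M,\varepsilon)$-counter $(f,\tilde f)$ of Proposition 3.2. Write $k'=M+1-k$ and $C=H_k+H_{k'}$.

Let the representation of $f$ consist of the inequalities $\langle a_i,y\rangle\le\alpha_i\xi+\beta_i$, with output $w$. Introduce a second copy $y'$ of its variables, with output $w'$. Introduce also a variable $\tau$, and a variable $\xi_i$ for each $i$ with $\alpha_i>0$. Consider
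$$
\begin{aligned}
\min\ \ \omega&=\textstyle\sum_i\xi_i\\
\langle a_i,y\rangle&\le\alpha_i\xi_i+\beta_i\tau&&\text{for all }i,\\
\langle a_i,y'\rangle&\le\alpha_i+\beta_i\tau&&\text{for all }i,\\
w+w'&\ge(C+1)\tau,\\
\tau&\ge0,\quad\xi_i\ge0.
\end{aligned}\tag{3}
$$
The origin is feasible, so the optimum is zero.

After deleting $\tau$, the graph consists of two copies of the graph of $f$ joined by the bridge $ww'$, with pendant vertices $\xi_i$. By (T1) and (T2), the system has depth at most $r+3=h$.

Let $\psi(g)$ be the supremum of $\tau$ subject to $\omega\le g$. For $\tau>0$, consider the condition
$$
f(g/\tau)+f(1/\tau)\ge C+1.\tag{4}
$$
Every solution with $\omega\le g$ and $\tau>0$ satisfies (4). Indeed, $\xi_i\le g$ and $\alpha_i\ge0$, so $y/\tau$ and $y'/\tau$ solve the representation at the parameters $g/\tau$ and $1/\tau$.

Conversely, if (4) holds, then (3) has a solution with this value of $\tau$ and all $\xi_i=g$. Since the origin is feasible, dividing this solution by $N$ gives another solution. Hence $\psi(g)\ge\tau/N$.

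Now take $g_k=L_k/L_{k'}$, which increases with $k$. At $\tau=1/L_{k'}$, the left side of (4) is
$$f(L_k)+f(L_{k'})\ge C+2-2\varepsilon>C+1.$$
For $\tau\ge4/L_{k'}$, monotonicity bounds it by
$$f(L_k/4)+f(L_{k'}/4)\le C+\tfrac12+2\varepsilon<C+1.$$
Therefore
$$
\frac1{NL_{k'}}\le\psi(g_k)\le\frac4{L_{k'}},\qquad \frac1{NL_k}\le\frac{\psi(g_k)}{g_k}\le\frac4{L_k}.
$$
Consecutive lengths differ by a factor of at least $1/\varepsilon$, and $4N\varepsilon<\eta/2$. Thus (1) holds.

The system has at most $3N+2$ inequalities and $3N+1$ variables. Lemma 2.4, applied to the inequality $\tau\ge0$, gives an instance with $n\le9N+4\le36\cdot2^{(h-2)D}$ and $\operatorname{SLC}_\eta\ge M/2$. ∎

## 4 Projections of Systems of Bounded Depth

In this section, we derive Theorem 1.3 from a bound on projections. A parametric system is *boxed* if, for every variable $v$, it contains inequalities of the forms $y_v\le\ell(z)$ and $-y_v\le\ell'(z)$. Its *projection* is the set of parameters $z$ for which it is feasible.

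Consider boxed systems of depth at most $h$ and size at most $N$, with at most $K$ parameters. Let $\Phi(h,K,N)$ be the largest number of inequalities needed to describe the projection of such a system.

**Theorem 4.1.** *For fixed $h,K\ge1$, we have $\log\Phi(h,K,N)=O(\log^hN)$.*

*Proof of Theorem 1.3.* Let $x^\star$ be primal optimal. The gap of a dual feasible point is $\langle x^\star,s\rangle$. For $i\in[n]$, define
$$
\varphi_i(g)=\max\{s_i: s=c-A^\top y\ge0,\ \ x_j^\star s_j\le g/n\text{ for all }j\}.
$$
This feasible set contains all dual points of gap at most $g/n$, and all its points have gap at most $g$. By concavity and nonnegativity of $s_i^{\mathfrak m}$,
$$
s_i^{\mathfrak m}(g)/n\le s_i^{\mathfrak m}(g/n)\le\varphi_i(g)\le s_i^{\mathfrak m}(g).
$$

Regard the constraints defining $\varphi_i$, together with $g\ge0$ and $s_i=\sigma$, as a system with variables $y$ and parameters $(g,\sigma)$. Its graph is $G_A$. The max central path grows at most linearly, and $y$ is an affine function of $s$. Hence, for large $R$, adding the bounds $|y_v|\le R(1+g)$ does not change the solutions.

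We obtain a boxed system of size at most $4n+3$. The upper boundary of its projection is the graph of $\varphi_i$, so $\varphi_i$ has at most $\Phi(h,2,4n+3)$ pieces. Theorem 4.1 and Proposition 2.2 complete the proof. ∎

The rest of the section proves Theorem 4.1. We repeatedly use that Fourier–Motzkin elimination of one variable turns $q$ inequalities into at most $q^2$.

### 4.1 Two Lemmas on Polygons

**Lemma 4.2.** *Let $R_1,\dots,R_p$ be polygons with at most $\nu$ vertices each. Then*
$$
Q=\{(\xi_0,\xi_p):\ \exists\,\xi_1,\dots,\xi_{p-1}\text{ with }(\xi_{i-1},\xi_i)\in R_i\text{ for all }i\}
$$
*has at most $4p\nu$ vertices.*

*Proof.* Let $\Pi\subseteq\mathbb R^{p+1}$ be the polytope of all such sequences. Each vertex of $Q$ is the image of a vertex $\xi$ of $\Pi$. The constraints tight at $\xi$ have rank $p+1$. Hence, for some $i$, those coming from $R_i$ have rank two, and $(\xi_{i-1},\xi_i)$ is a vertex of $R_i$.

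Fix these two coordinates. The coordinates to their left and to their right can then be chosen independently, so the corresponding points of $Q$ form a product of two intervals. Our vertex of $Q$ must be one of its at most four corners. There are at most $p\nu$ choices of $i$ and the vertex of $R_i$. ∎

An inclusion-minimal system describing a polygon with at most $\nu$ vertices has at most $\max\{4,\nu\}$ inequalities. The constant four covers segments, points, and the empty set. For an interval or the empty set in one variable, the bound is two.

**Lemma 4.3.** *Consider a parametric system of size $q$ with at most two variables. There are $O(q^3)$ affine functions of $z$ whose signs determine which sublists have, at $z$, the same solutions as the full list.*

*Proof.* A sublist has the same solutions if and only if it becomes infeasible after adding the strict negation of any one inequality of the list. By Helly's theorem, all these tests are determined by the feasibility of the systems formed from at most three inequalities or strict negations.

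There are $O(q^3)$ such systems. The coefficients of the variables do not depend on $z$. Thus Fourier–Motzkin elimination expresses the feasibility of each system through the signs of a bounded number of affine functions of $z$. ∎

We also use the standard fact that $q$ affine functions on $\mathbb R^K$ have at most $(2q+1)^K$ sign patterns.

### 4.2 Clusters in the Block Tree

Fix a boxed system of size at most $N$ and depth at most $h$, with $K\ge1$ parameters, where $h\ge2$. We may assume that it has a variable. Add bridges to its graph to obtain a connected graph $G$. By (T1), we still have $\operatorname{td}_2(G)\le h$.

Let $T$ be the tree whose nodes are the vertices and the blocks of $G$, with each vertex adjacent to the blocks containing it. It has at most $2|V|\le N$ nodes. The *bag* $X_t$ of a node $t$ is the corresponding singleton, or the vertex set of the block. Adjacent bags share exactly one variable, the *label* of their edge. The nodes whose bags contain a given variable form a subtree.

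Let $\mathcal S_t$ consist of the inequalities whose variables all lie in $X_t$. Each $\mathcal S_t$ is boxed. Every inequality belongs to some $\mathcal S_t$, because every clique lies in a block. Put
$$
\Psi=\big(\Phi(h-1,K+3,3N)+2\big)^2.
$$

**Lemma 4.4.** *Add to $\mathcal S_t$ at most $2N$ inequalities, each involving only the parameters and at most one variable of $X_t$. For $X\subseteq X_t$ with $|X|\le2$, the projection of the solutions onto $(y_X,z)$ is described by at most $\Psi$ inequalities.*

*Proof.* By (T3), deleting some $v\in X_t$ leaves a graph of 2-treedepth at most $h-1$ on the bag. Treat $y_v$ and $y_X$ as parameters. The projection onto $(y_v,y_X,z)$ then needs at most $\Phi(h-1,K+3,3N)$ inequalities. If $v\notin X$, eliminate $y_v$. ∎

A *cluster* is a subtree $U$ of $T$ with at most two leaving edges. It is *pendant* if it has exactly one. The labels of the leaving edges are the *ports* of $U$. They are the only variables that occur in bags both inside and outside $U$.

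Let $\mathcal S_U=\bigcup_{t\in U}\mathcal S_t$. For fixed $z$, let $Q_U(z)$ be the projection of the solutions of $\mathcal S_U$ onto the ports.

**Lemma 4.5.** *For every cluster $U$ and every $z$, an inclusion-minimal description of $Q_U(z)$ has at most $4N\Psi$ inequalities.*

*Proof.* We may assume that $Q_U(z)\ne\emptyset$ and that there are two distinct ports. Let $t_1,\dots,t_p$ be the path in $U$ between the leaving edges. Let $v_0,\dots,v_p$ be the successive edge labels, including those of the leaving edges.

Each component of $U-\{t_1,\dots,t_p\}$ is pendant. At the fixed parameter $z$, it restricts one variable of the adjacent bag to an interval. Let $R_i$ be the set of pairs $(y_{v_{i-1}},y_{v_i})$ allowed by $\mathcal S_{t_i}$ and the intervals attached to $t_i$. By Lemma 4.4, $R_i$ is a polygon with at most $\Psi$ vertices. If $v_{i-1}=v_i$, it lies on the diagonal.

A variable shared by the parts at $t_i$ and $t_j$ labels every edge between them. Hence solutions of the parts that agree on the labels can be combined. It follows that $Q_U(z)$ is the composition of $R_1,\dots,R_p$, and Lemma 4.2 applies. ∎

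We now decompose $T$ recursively into clusters. Given a cluster $U$, let $t_0$ be a centroid, so that every component of $U-t_0$ has at most $|U|/2$ nodes. Choose a *splitting node* $t$ as follows.

- If at most one edge leaves $U$, take $t=t_0$.
- Otherwise, take the node nearest to $t_0$ on the path in $U$ between the two leaving edges.

The *children* of $U$ are the components of $U-t$. Each is incident to at most one leaving edge of $U$, so it is again a cluster. At most two children are not pendant.

A child avoiding $t_0$ has at most $|U|/2$ nodes. A child containing $t_0$ is pendant and is split next at its own centroid. Sizes therefore halve every two levels, and there are at most $2\log N+2$ levels. There are at most $N$ clusters, since each node is a splitting node once.

### 4.3 Counting the Outcomes of Elimination

*Proof of Theorem 4.1.* If $h=1$, each inequality involves at most one variable. Pairing upper and lower bounds gives $\Phi(1,K,N)\le N^2$. For $h\ge2$, we use the decomposition above.

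For each $z$ and each cluster $U$ of the decomposition, we construct a list $\mathcal L_U(z)$ of inequalities in the ports and the parameters such that:

- **(a)** every inequality is valid for all solutions of $\mathcal S_U$, at all parameter values;
- **(b)** at the given $z$, the list is an inclusion-minimal description of $Q_U(z)$.

We work upwards from the leaves. Let $t$ be the splitting node of $U$. Consider the edges at $t$ that lead towards the leaving edges of $U$, or are leaving edges themselves. Let $X$ be the set of their at most two labels. Every variable of $X_t$ that is a port of $U$, or of a non-pendant child, belongs to $X$.

The list of a pendant child has at most two inequalities, in one variable of $X_t$. Add these lists to $\mathcal S_t$ and project onto $(y_X,z)$, keeping the parameters symbolic. Lemma 4.4 gives at most $\Psi$ inequalities.

Next, add the lists of the non-pendant children. By Lemma 4.5, the total is at most $9N\Psi$. The only remaining variables that are not ports of $U$ lie in $X$. Eliminating them gives a *candidate list* of size at most
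$$q=(9N\Psi)^4.$$
We make all choices by a fixed rule, so that the candidate list depends on $z$ only through the lists of the children.

The candidate list satisfies (a). At the given $z$, it describes $Q_U(z)$, because each child interacts with the rest of the system only through its ports. Let $\mathcal L_U(z)$ be its lexicographically first inclusion-minimal sublist with the same solutions at $z$. This gives (b).

We count the possible outcomes as $z$ varies. Suppose that all lists below some level are fixed. Then the candidate lists on this level are fixed too. By Lemma 4.3, all the lists chosen on this level are determined by the signs of $O(Nq^3)$ affine functions. There are at most $(N\Psi)^{O(K)}$ sign patterns. Multiplying over the levels, the root has at most $(N\Psi)^{O(K\log N)}$ possible lists.

The root has no ports. If the system is infeasible at $z$, then $\mathcal L_T(z)$ is a single inequality in the parameters that is violated at $z$. By (a), it is valid for the projection. These inequalities together therefore describe the projection. We have shown that
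$$
\log\Phi(h,K,N)\le O(K\log N)\cdot\Big(\log N+\log\big(\Phi(h-1,K+3,3N)+2\big)\Big).
$$
Induction on $h$ gives the theorem. ∎

## 5 Paths and Ladders

In this section, we supply the remaining bounds in Theorem 1.1.

### 5.1 The Shadow Vertex Bound

The *treedepth* of the empty graph is zero. For a disconnected graph, it is the maximum over the components. For a connected graph, it is one plus the minimum over deletions of a vertex. A graph without a path on $d+1$ vertices has treedepth at most $d$, as depth-first search shows. The next lemma is a standard count of edge directions.

**Lemma 5.1.** *If $G_A$ has treedepth at most $d$, then $\operatorname{SLC}_1(A,b,c)\le n^{2^d}+2$.*

*Proof.* A *circuit* is a minimal support of a nonzero kernel vector. We show by induction that $A$ has at most $n^{2^d}$ circuits. A matrix without rows has $n$. If $G_A$ is disconnected, the matrix is block diagonal and the counts add.

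Otherwise, delete a row to obtain a matrix $A'$ whose graph has treedepth at most $d-1$. For a circuit $C$ of $A$, the kernel of the column submatrix $A'_C$ has dimension at most two. It is spanned by vectors supported on circuits, and it contains a vector with support $C$. Hence $C$ is a union of at most two circuits of $A'$. Restoring the row thus at most squares the count.

Each nonconstant piece of $x_i^{\mathfrak m}$ is an edge of a planar projection of the primal polyhedron. It is therefore parallel to the image of an edge of that polyhedron, whose direction is supported on a circuit. A circuit determines its kernel vector up to scaling, and different pieces have different slopes. So $x_i^{\mathfrak m}$ has at most $n^{2^d}+1$ pieces. Apply Lemma 2.3. ∎

**Lemma 5.2.** *For every $d\ge1$, there is an instance with $n=4d+2$ such that $G_A$ is a path and $\operatorname{SLC}_1(A,b,c)\ge2^d$.*

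*Proof.* As the dual program, maximize $\sum_{j=0}^db_jy_j$ subject to
$$
y\in[0,1]^{d+1},\qquad y_{j-1}\le2y_j,\quad y_{j-1}\le2-2y_j\quad(j\in[d]).
$$
The point with all coordinates $1/2$ is strictly feasible. The box gives full row rank and primal strict feasibility.

For $t\in[0,1]$, let $\phi_j(t)$ be the maximum of $\sum_{i\le j}b_iy_i$ subject to $y_j=t$ and the constraints on $y_0,\dots,y_j$. Take $b_0=1$. If $\phi_{j-1}$ is strictly increasing, then
$$\phi_j(t)=\phi_{j-1}(\min\{2t,2-2t\})+b_jt.$$
This function has twice as many pieces as $\phi_{j-1}$, and it is strictly increasing for large $b_j$. With such choices, $\phi_d$ has $2^d$ pieces.

On $[0,\phi_d(1)-\phi_d(0)]$, the max central path coordinate of the slack $1-y_d$ is the inverse of $\sigma\mapsto\phi_d(1)-\phi_d(1-\sigma)$. It therefore has at least $2^d$ pieces. ∎

### 5.2 An Exponential Instance on a Ladder

**Lemma 5.3.** *For all $d\ge1$ and $\eta\in(0,1]$, there is an instance with $n=4d+7$ such that $G_A$ is a minor of a ladder and $\operatorname{SLC}_\eta(A,b,c)\ge2^{d-1}$.*

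*Proof.* Choose $\rho>1$ with $\rho^2>2^{d+1}/\eta$. Put $t_j=\rho^{2^{d-1-j}}$ for $0\le j<d$, and $t_d=1$. The variables are $y_0,\dots,y_{d+1}$, and we abbreviate $u_j=t_jy_{j+1}-y_j$. Minimize $y_0$ subject to
$$
y_0\ge0,\quad u_0\le1,\quad u_d\ge0,\qquad u_{j+1}\le t_ju_j,\quad u_{j+1}\le t_jy_j\quad(0\le j<d).
$$
The origin is optimal.

Each inequality involves at most three consecutive variables. Take a ladder with rungs $0,\dots,d$, and label the ends of rung $j$ by $y_j$ and $y_{j+1}$, with all even indices on the same rail. Contracting the rail edges between equal labels yields all edges $y_jy_{j+1}$ and $y_jy_{j+2}$. Hence the graph of the system is a minor of this ladder.

Let $\psi(g)$ be the maximum of $u_d$ subject to $y_0\le g$. By monotonicity, it is obtained from $u_0=1$, $y_0=g$, and
$$
u_{j+1}=t_j\min\{u_j,y_j\},\qquad y_{j+1}=(u_j+y_j)/t_j.
$$
Define $\hat u_j$ and $\hat y_j$ by the same recursion, with the sum replaced by a maximum. By induction, $\hat u_j\le u_j\le2^j\hat u_j$ and $\hat y_j\le y_j\le2^j\hat y_j$.

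Let $g=\rho^{2e_0}$, where $e_0$ is an odd integer with $|e_0|<2^d$. Then
$$
\hat u_j=\sqrt g\,\rho^{-e_j},\qquad\hat y_j=\sqrt g\,\rho^{e_j},\qquad\text{where }e_{j+1}=|e_j|-2^{d-1-j}.
$$
The integer $e_j$ is odd for $j<d$, and $|e_j|<2^{d-j}$ for $j\le d$. Thus $e_d=0$, and
$$\sqrt g\le\psi(g)\le2^d\sqrt g.$$

There are $2^d$ such values of $g$, and their consecutive square roots differ by the factor $\rho^2$. Hence (1) holds. Apply Lemma 2.4 with $N=2d+3$ and $m=d+2$. ∎

### 5.3 Proof of the Classification

*Proof of Theorem 1.1.* If $\mathcal G$ excludes a path, its members have bounded treedepth, and Lemma 5.1 gives part 1.

If $\mathcal G$ contains all paths, Lemma 5.2 gives the lower bound in part 2. If it also excludes a ladder, its members have bounded 2-treedepth by Theorem 2.1. Theorem 1.3 then gives the upper bound.

If $\mathcal G$ contains all ladders, it contains all their minors. Lemma 5.3 with $d=\lfloor(n-7)/4\rfloor$ gives part 3. ∎
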